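# Diluted neural networks with adapting synapses: forgetting, drift and a sharp retrieval threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks whose clipped synapses follow a stochastic Hebbian rule with learning rate $q$. At positive temperature and for every $q>0$, any pattern is forgotten in a time bounded independently of size and connectivity. The ferromagnetic phase predicted for this model is therefore only transient. We then keep a fraction $\varepsilon=wq$ of the synapses fixed, with finitely many types of neurons, and start the network in the basin of a stable retrieval state of the adiabatic theory. In the limit of large connectivity followed by $q\to0$, the retrieved pattern drifts on the time scale $e^{I/q}$. It obeys a mean-field kinetic Ising equation for the fixed synapses alone, at inverse temperature $A\varepsilon/q$, with explicit constants $I$ and $A$. For a fixed number $P$ of Hopfield patterns this gives the sharp retrieval threshold $\varepsilon=Pq/A$. Above it, retrieval lasts longer than any time subexponential in the number of neurons.

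PACS numbers: 87.10.+e, 05.20.-y

A network that never stops learning has to retrieve its memories with the synapses that it is rewriting. The classical approach to this problem makes the couplings infinitely slower than the neurons, and leads to a replica theory with two temperatures [1, 2]. In that setting Hebbian adaptation was found to enlarge the region where Hopfield attractors exist [3]. For the stochastic rule of Amit and Fusi [4], Lattanzi *et al.* [5] took a learning rate $q=O(1/K)$, where $K$ is the connectivity, and asked what happens in a fully connected network. Mannarelli, Nardulli and Stramaglia [6] kept $q$ fixed as $K\to\infty$. They found a ferromagnetic phase that shrinks as $q$ grows, and left in doubt whether such a network can work as an associative memory.

More recently, dynamical mean-field theories have been derived for plastic networks [7, 8]. Their numerical solution shows that moderate plasticity helps the retrieval of patterns embedded with strength of order one (see [9], and the work of Del Gaudio, Ghimenti and Ganguli discussed there). Assemblies that drift by exchanging single neurons were described in [10]. We know of no rigorous treatment of the much longer times on which it is decided whether a memory survives. The aim of this work is to solve the model of [6] on those times.

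The model has $N$ neurons $s_i\in\{0,\pm1\}$. Each receives synapses $J_{ij}=\pm1$ from $K$ of the others, chosen uniformly and independently for different $i$. Any $K\le N-1$ is allowed, so the fully connected network is included. In one time step all neurons are first redrawn independently, $s_i$ from the law $p_{\beta h_i}$, where

$$h_i=\frac1K\sum_jJ_{ij}s_j,\qquad p_\theta(s)\propto\exp(\theta s+\beta as^2).\tag{1}$$

Then each synapse, independently with probability $q$, is set to the new product $s_is_j$, unless that product is zero. Here $0<\beta<\infty$ and $-\infty<a\le\infty$, and $a=\infty$ means Ising neurons. We write $M(\theta)$ and $Q(\theta)$ for the means of $s$ and $s^2$ under $p_\theta$. Thus $M(\theta)=Q(\theta)\tanh\theta$ and $Q(\theta)\ge Q(0)>0$.

Let us begin with a symmetry. The dynamics commutes with the map that reverses $s_i$ and all synapses entering or leaving $i$. In equilibrium such a local symmetry cannot be broken [11], a fact used for neural networks in [12]. Here we have no Gibbs measure at our disposal, and the map acts on a diverging number of variables, so one might expect it to freeze as $K\to\infty$ (compare [13]). It does not.

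**Theorem 1.** *Take any directed graph without loops and with in-degree $K$, any $0<q\le1$ and any initial state. Let $K_i$ be the out-degree of $i$. If a function $\varphi$ of the neurons is odd in $s_i$ and $|\varphi|\le1$, then*

$$|E\varphi(s(t))|\le\exp\left(-t\,e^{-C(1+K_i/K)/q}\right),\tag{2}$$

*where $C$ depends only on $\beta$ and $a$.*

All proofs are in the Appendix. Taking $\varphi=s_is_j$, we see that the mean square overlap with any fixed pattern is at most $1/N$ plus the average over $i$ of the right side of (2). The $K_i$ have mean $K$, so this average tends to zero as $t\to\infty$, uniformly in the graph.

Hence there is no ferromagnetic phase for $q>0$, even if $N$ and $K$ are sent to infinity first. The flow equation (4) of [6] misses this because it draws the receiving neuron independently of its own synapses. In fact a neuron that errs for long enough reverses those synapses, which then sustain the error.

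We now ask how much stable structure is needed to restore the memory. Give the neurons independent types $\zeta_i$ in a finite set, each type having positive probability. Let each synapse be *fixed*, independently with probability $\varepsilon$. A fixed synapse is never updated and has mean $W(\zeta_i,\zeta_j)\in[-1,1]$, where $W$ need not be symmetric. The type also determines a cue $\xi_i=\xi(\zeta_i)=\pm1$. Initially the adapting synapses have mean $x_{\rm in}\xi_i\xi_j$, and the $\xi_is_i$ have a common law with mean $m_{\rm in}$. All initial values are independent given the types. The model of [6] is the case $\varepsilon=0$.

As $K\to\infty$ the order parameter is the law of the type and history $(\zeta,s)$ of one neuron. Let $(\zeta',s')$ be an independent copy, let $E'$ be the average over it, and put $f(s,y)=s-s^2y$. Given the past, $s_{t+1}$ has law $p_{\theta_t}$, where

$$\theta_t=\beta E'\Big[\big((1-\varepsilon)X_t+\varepsilon W(\zeta,\zeta')\big)s'_t\Big],\qquad X_{t+1}=X_t+qf(s_{t+1}s'_{t+1},X_t),\tag{3}$$

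and $X_0=x_{\rm in}\xi\xi'$. The variable $X_t$ is the mean adapting synapse between the two copies. Equations (3) are the analogue of the single-site equations of [7, 9], and are proved in Lemma 1. We put $m_t(\zeta)=E[s_t\mid\zeta]$ and $(W\mu)(\zeta)=E'[W(\zeta,\zeta')\mu(\zeta')]$.

In the adiabatic theory, retrieval states correspond to positive fixed points of

$$\Phi(\theta)=\beta M(\theta)\tanh^2\theta.\tag{4}$$

From now on we assume the following.

**(R)** *The largest fixed point $\theta_*$ of $\Phi$ is positive and $\Phi'(\theta_*)<1$. If $\theta_u$ is the next fixed point below it, then $m_{\rm in}>M(\theta_u)$ and $x_{\rm in}>\tanh^2\theta_u$.*

For Ising neurons the first condition holds for all $\beta$ above the adiabatic critical value $\beta_c\approx2.017$. The second holds, for example, when the cue is perfectly imprinted.

Set $m_*=M(\theta_*)$, $Q_*=Q(\theta_*)$, $y_*=\tanh\theta_*$ and $g=\theta_*/y_*>1$. For $0\le y\le y_*$ define $\lambda(y)\ge0$ and $\chi(y)$ by

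$$\int_0^1\tanh(gy-v\lambda)\,dv=y,\qquad \chi=\frac{\int_0^1\operatorname{sech}^2(gy-v\lambda)\,dv}{\int_0^1v\operatorname{sech}^2(gy-v\lambda)\,dv}.\tag{5}$$

The two constants of the theory are

$$I=\frac1{Q_*}\int_0^{y_*}\lambda(y)\,dy,\qquad A=\beta y_*\int_0^{y_*}\chi(y)\,dy.\tag{6}$$

**Theorem 2.** *Assume (R), fix $w\ge0$, and let $\varepsilon=wq$. There is a constant $C$ such that, for small $q$, the solution of (3) has the following properties.*

*(i) The network always retrieves some pattern. For all $t\ge q^{-4}$,*
$$E(|\theta_t|-\theta_*)^2+E\left(X_t-y_*^2\operatorname{sgn}\theta_t\operatorname{sgn}\theta'_t\right)^2\le Cq .$$

*(ii) Let $\mu(\tau,\zeta)$ solve*
$$\frac{d\mu}{d\tau}=\sinh(Aw\,W\mu)-\mu\cosh(Aw\,W\mu),\qquad\mu(0)=\xi.\tag{7}$$
*There is an increasing clock $\tau_q(t)$, defined for $t\ge q^{-4}$, with*
$$q^Ce^{-I/q}\,t\le\tau_q(t)\le q^{-C}e^{-I/q}\,t,$$
*such that $m_t(\zeta)-m_*\mu(\tau_q(t),\zeta)\to0$ as $q\to0$, uniformly for bounded $\tau_q(t)$.*

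Equation (7) is the mean-field equation of a kinetic Ising model with couplings $W$ at inverse temperature $A\varepsilon/q$. The adapting synapses have disappeared from it, and the learning rate plays the role of a temperature. The reason is that reversing one bit takes a coherent fluctuation lasting of order $1/q$ steps. A field of order $q$ therefore changes its probability by a factor of order one. For $w=0$ we get $\mu=\xi e^{-\tau}$, so the ferromagnetic state of [6] has lifetime $e^{I/q}$, up to powers of $q$.

Let us now return to finite networks.

**Theorem 3.** *In the setting of Theorem 2, suppose that the solution of (7) converges to a linearly stable fixed point $\mu^\infty$. For every $\rho>0$ and every sufficiently small $q$ there is a time $t_1$ with the following property. Let $K\to\infty$, $N>K$ and $\ln T_N=o(N)$. Then, with probability tending to one, the average of $s_i(t)$ over each type $\zeta$ stays within $\rho$ of $m_*\mu^\infty(\zeta)$ for all $t_1\le t\le T_N$.*

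As an application, let the type consist of $P$ independent fair signs $\eta^1,\dots,\eta^P$ and a cue $\xi$, with $\xi\eta^1$ independent of these signs and of positive mean. Take $W=P^{-1}\sum_\alpha\eta^\alpha\eta'^\alpha$ and put $B=Aw/P$. The solution of (7) depends only on $(\eta^1,\xi)$, and its overlap $R=E[\eta^1\mu]$ obeys

$$\frac{dR}{d\tau}=\sinh BR-R\cosh BR .\tag{8}$$

Thus $\mu\to R_*\eta^1$, where $R_*$ is the largest root of $R=\tanh BR$. The linearization of (7) at this point is $\cosh(BR_*)\,[B(1-R_*^2)\Pi-1]$, where $\Pi$ projects on the span of the patterns. It is stable whenever $B\ne1$, so Theorem 3 applies on both sides of

$$\varepsilon_c=Pq/A .\tag{9}$$

Above this threshold, a cue with any positive overlap leads to the overlap $m_*R_*>0$, which is kept for all subexponential times. Below it the overlap is lost. Both statements hold up to an error that vanishes with $q$. The adapting synapses are essential here. Without them (3) becomes $m_{t+1}=M(\beta\varepsilon Wm_t)$, which contracts to zero whenever $\beta\varepsilon<1$.

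To summarize, adapting synapses alone cannot hold a pattern, but they reduce the fraction of fixed synapses needed to hold it from order one to order $q$. The conclusion of [6] that order requires slow enough adaptation survives in the form $q<A\varepsilon/P$, and in the limit $q\to0$ this transition is continuous. Theorems 2 and 3 concern small $q$ and finitely many types, with $K\to\infty$ taken first. We have not treated an extensive number of patterns, nor found the power of $q$ in the lifetime.

## Appendix

**Proof of Theorem 1.** Let $a_t$ be the maximum of $|E\varphi(s(t))|$ over initial states. Run two copies, from a state and from its image under the symmetry at $i$. Use the same synaptic updating events, and couple corresponding neurons maximally and independently. Let $T$ be the first positive time at which the neuron configurations differ. The two expectations of $\varphi$ are opposite, so the Markov property gives

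$$a_t\le\max\sum_{k=1}^tP(T=k)\,a_{t-k}\qquad(t\ge1),\tag{10}$$

with the maximum over initial states.

Let $n_k$ count the synapses on which the copies differ, so that $n_0=K+K_i$. For $k<T$ we have $\sum_j|h_j-h'_j|\le2n_k/K$; at $k=0$ only $h_i$ differs. Since $p_\theta\ge e^{-2|\theta-\theta'|}p_{\theta'}$, the next configurations agree with probability $\alpha_k\ge e^{-4\beta n_k/K}$.

Let $\hat P$ be the chain in which each step is conditioned on agreement in that step. Then $P(T>k)=\hat E\prod_{j<k}\alpha_j$. Under $\hat P$ the new neurons are still independent, each is nonzero with probability at least $c_0=2\min_{|\theta|\le\beta}p_\theta(1)$, and no new discrepancy arises. Hence $\hat En_k\le n_0e^{-\gamma k}$ with $\gamma=qc_0^2\le1$. Put $D=4\beta n_0/K$. Using Jensen's inequality for the first bound, we get

$$P(T=\infty)\ge e^{-2D/\gamma},\qquad P(T=k+1)\le\hat E(1-\alpha_k)\le De^{-\gamma k}.$$

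For $0<x\le\gamma/2$ it follows that
$$E[e^{xT};T<\infty]\le1-e^{-2D/\gamma}+12xD/\gamma^2 .$$
This is at most one for $x=e^{-C(1+K_i/K)/q}$. Induction in (10) gives $a_t\le e^{-xt}$. ∎

We next justify (3). Its solution from time zero, which is unique by induction on $t$, is called the *forward solution*. A law on histories indexed by $\mathbb Z$ that satisfies (3), with $X$ iterated from $-\infty$, is called an *entire solution*.

**Lemma 1.** *Fix $q$ and $\varepsilon$, and let $K\to\infty$, $N>K$, $\ln T_N=o(N)$. There are events of probability tending to one such that, along any sequence of outcomes in them:*

*(a) the empirical law of $(\zeta_i,s_i(\cdot))$ converges to the forward solution;*

*(b) if $t_N\to\infty$ and $t_N\le T_N$, every limit point of the empirical law of $(\zeta_i,s_i(t_N+\cdot))$ is an entire solution.*

*Proof.* Attach to each ordered pair an independent mark $\mathfrak m_{ij}$. It records whether the synapse is fixed, a uniform variable generating its initial value, and its updating times. Let $\Psi(\mathfrak m,\alpha,\alpha')$ be bounded by one, with $\alpha,\alpha'$ in a finite set $\mathcal A$, and let $\bar\Psi$ be its mean over the mark. With probability at least $1-e^{-N}$, *every* assignment $(\alpha_i)\in\mathcal A^N$ satisfies

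$$\frac1N\sum_i\Big|\frac1K\sum_{j\to i}\Psi(\mathfrak m_{ij},\alpha_i,\alpha_j)-\frac1N\sum_j\bar\Psi(\alpha_i,\alpha_j)\Big|\le C\sqrt{\frac{\ln(2|\mathcal A|)}K}.\tag{11}$$

Indeed, fix the assignment and replace the absolute values by fixed signs. The mean is then $O(1/N)$. Hoeffding's inequality, which also covers sampling without replacement [14], bounds the probability of a deviation $x$ by $e^{-cNKx^2}$. Now sum over the $(2|\mathcal A|)^N$ choices.

Take for $\alpha_i$ the type and the last $n\le\sqrt K$ states of neuron $i$, or its whole history if that is shorter. The product $J_{ij}s_j$ is a function of $(\mathfrak m_{ij},\alpha_i,\alpha_j)$, except when the history is truncated and the synapse is adapting and was not written in the last $n$ steps. Apply (11) to this function, set to zero in the exceptional case, and also to the indicator of the exception. Do so for all such $n$ and all times up to $T_N+N$. The error is $O(K^{-1/4})$.

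Next, given the present state, the new neurons are independent. For each class $\{i:\alpha_i=\alpha\}$ and each $s$, the number of its neurons that take the value $s$ is therefore $\sum_ip_{\beta h_i}(s)+o(N)$, the sum running over the class. By Hoeffding's inequality this holds simultaneously for all $e^{o(N)}$ choices of class and time, with probability tending to one.

Together with the law of large numbers at time zero, these estimates give (a). In (b), any limit law makes each spin nonzero with conditional probability at least $Q(0)$. The exceptional synapses thus have limiting density at most $(1-qQ(0)^2)^n$, and letting $n\to\infty$ gives (3). ∎

From now on $q$ is small. Positive constants $c,C$ and the $O(\cdot)$ terms may depend on all parameters except $q$ and time. Put

$$L=\lfloor q^{-5/4}\rfloor,\qquad \ell=\ln(1/q),\qquad\delta=\sqrt{q\ell},\qquad\hat q=qQ_*.$$

A quantity is *small* if it is at most $\exp(-q^{-c})$ in absolute value. It is *negligible* if it is $e^{-I/q}$ times a small quantity. Both properties survive multiplication by powers of $1/q$.

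We shall use a *barrier estimate*. Let $x_k\in[-1,1]$ have steps at most $2q$, and drift at most $-cq\rho$ on $[\alpha+\rho/2,\alpha+\rho]$, where $\rho\ge q^{2/5}$. Then an upward crossing of this interval within $q^{-5}$ steps has small probability. Indeed, a crossing in $n$ steps needs a martingale increment of at least $\rho/4+cq\rho n$, which has probability at most $e^{-c\rho^2/q}$ by Azuma's inequality. If the drift bound holds everywhere above $\alpha+\rho/2$, the same inequality shows that $x_k$ gets below that level within $q^{-3/2}/2$ steps, except with small probability.

We first study a single neuron. By this we mean an adapted process in which $s_{k+1}$ has conditional law $p_{\theta_k}$ and

$$y_{k+1}=y_k+\hat qf(s_{k+1},y_k)\in[-1,1].\tag{12}$$

It is *ideal* if $\theta_k=gy_k$, *regular* if $\theta_k=gy_k+O(q)$, and *nearly regular* if $|\theta_k-gy_k|\le q^{3/4}$. The ideal drift is $\hat qb(y)$, where
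$$b(y)=Q(gy)(\tanh gy-y).$$
Its zeros $0,\pm y_*$ are simple, and $b'(0)>0$. Fix $r>0$ such that $b'\le-c$ on $[y_*-2r,y_*+2r]\subset(0,1)$, and put $B_\pm=\{|y\mp y_*|\le r\}$.

**Lemma 2.** *For a nearly regular neuron the following hold, conditionally on any past.*

*(a) It comes within $\delta/2$ of $\{\pm y_*\}$ in $j$ steps, except with probability $2\exp(-jq^{9/8})$.*

*(b) Except with small probability, for $q^{-4}$ steps it stays in $B_\pm$ if it starts within $2\delta$ of $\pm y_*$, and within $2r$ of $\pm y_*$ if it starts in $B_\pm$.*

*(c) If it starts at time $k_0$ and $\nu=\operatorname{sgn}y_{k_0+L}$, then $E(\nu\theta_k-\theta_*)^2\le Cq$ for $2L\le k-k_0\le20L$.*

*Proof.* Let $F'=b/(b^2+\delta^2)$. Then $F$ has oscillation $O(\ell)$, $|F'|\le1/\delta$ and $|F''|\le C/\delta^2$. Moreover $F''\ge c/\delta^2$ for $|y|\le2c_1\delta$, with a suitable $c_1>0$. The drift of $F(y_k)$ is

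$$\hat q\,\frac{b^2}{b^2+\delta^2}+\frac{\hat q^2}2E[f^2F'']+O(q^{5/4}),$$

with $F''$ taken at an intermediate point. For $|y|\le c_1\delta$ the second term is at least $cq/\ell$. Elsewhere outside the target, the first term is at least $cq$ and the second is $O(q/\ell)$. The mean hitting time is thus $O(\ell^2/q)$ from every past, and iterating Markov's inequality gives (a).

Part (b) is the barrier estimate. By (a) and (b), $\nu y_k\in B_+$ for $L\le k-k_0\le20L$, except with small probability. In that range $e_k=\nu y_k-y_*$ therefore satisfies $Ee_{k+1}^2\le(1-cq)Ee_k^2+Cq^2$, which gives (c). ∎

A *climb* starts at time $k$ if $y_{k-1}\ge y_*-2\delta>y_k$ and $y$ then reaches $[-1,\delta]$ before returning to $[y_*-2\delta,1]$. It ends on reaching $[-1,\delta]$. The *score* of a time interval is

$$S=q\sum_k\big(s_{k+1}-M(gy_k)\big),$$

summed over its steps. Put $A_0=Q_*^{-1}\int_0^{y_*}\chi$, so that $A=\beta m_*A_0$.

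The next lemma uses the exponential tilting of large deviation theory [15]. Its main point is that the score of a climb is almost deterministic. This will give the ratio of two exponentially small rates, although neither prefactor is known.

**Lemma 3.** *For a regular neuron the following hold, conditionally on the past at time $k$.*

*(a) A climb starts at $k$ with probability at most $q^{-C}e^{-I/q}$. The probability that one starts and either lasts more than $L/3$ steps or has $|S+A_0|>q^{1/4}$ is negligible.*

*(b) If $y_k\in B_+$, then $y$ comes within $\delta/2$ of $-y_*$ in $L$ steps with probability at least $q^Ce^{-I/q}$.*

*Proof.* Let $\phi_y(x)=\sum_sp_{gy}(s)e^{-xf(s,y)}$. By (5), $\ln\cosh gy-\ln\cosh(gy-\lambda)=\lambda y$, and hence $\phi_y(\lambda)=1$. So $\tilde p=p_{gy}e^{-\lambda f}$ is a probability law. With $Q=Q(gy)$ and $\psi(v)=\operatorname{sech}^2(gy-v\lambda)$, direct calculation gives

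$$b=Q\lambda\int_0^1(1-v)\psi,\qquad\tilde Ef=-Q\lambda\int_0^1v\psi,\qquad\tilde Es-M(gy)=-Q\lambda\int_0^1\psi.\tag{13}$$

The functions $\lambda$ and $\chi$ are smooth on $[0,y_*]$. By (13), $\lambda$ is comparable to $\min(y,y_*-y)$, and the variable $\Theta=s-M(gy)-\chi f$ has mean zero under $\tilde p$.

(a) For a large constant $\Lambda$ define, on $[\delta/2,y_*-\delta]$,

$$\lambda_1=\lambda-\frac{\Lambda q}\lambda,\qquad V(y)=\int_y^{y_*-2\delta}\lambda_1,\qquad G(y)=\frac1{Q_*}\int_y^{y_*}\chi .$$

For small $q$ we have $\lambda/2\le\lambda_1\le\lambda$ and $|\lambda_1'|\le2|\lambda'|$. Since $\phi_y$ is uniformly convex and equals one at $0$ and at $\lambda$,
$$\phi_y(\lambda_1)\le1-c\lambda_1(\lambda-\lambda_1)\le1-c\Lambda q/2 .$$
For $|z|\le q^{-1/2}$ consider

$$\exp\big\{V(y_j)/\hat q+z\,(S_{k,j}+G(y_j))+q(j-k)\big\},$$

where $S_{k,j}$ is the score from $k$ to $j$. Stop this process when $y$ leaves $(\delta,y_*-2\delta)$. In one step its conditional mean is multiplied by at most

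$$e^{Cq}\sum_sp_{gy}(s)e^{-\lambda_1f+zq\Theta}\le e^{Cq}\big(\phi_y(\lambda_1)+C|z|q(\lambda-\lambda_1)+Cz^2q^2\big),$$

with $C$ independent of $\Lambda$. The middle term is $O(\Lambda q/\sqrt\ell)=o(q)$, and the last is at most $Cq$. For large $\Lambda$ we therefore have a supermartingale.

Along a climb, $V/\hat q$ increases by $I/q+O(\ell)$ and $G$ increases by $A_0+O(\delta)$. If $n$ is the duration of the climb, we obtain

$$E\big[e^{z(S+A_0)+qn};\ \text{a climb starts at }k\big]\le q^{-C}e^{-I/q}.$$

Taking $z=0$ and $z=\pm q^{-1/2}$ proves (a).

(b) Extend $\lambda$ by zero outside $[0,y_*]$, so that it is Lipschitz. Let $\hat P$ be the chain with one-step law $\hat p\propto\tilde p\,e^{-\kappa f}$, where $\kappa=\Lambda\sqrt q$ and $\Lambda$ is again a large constant. Let $d(y)$ be the distance from $y$ to $\{0,\pm y_*\}$. By (13) and the sign of $b$, we have $\hat Ef\le-c(d+\kappa)$ on $[-y_*,1]$.

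A primitive of $1/(d+\kappa)$ then has oscillation $O(\ell)$ and drift at most $-cq+Cq/\Lambda^2\le-cq/2$. The time $T$ to reach the target thus has $\hat ET\le C\ell/q$ from every starting point above it, and $\hat P(T>L)$ is small.

The relative entropy of one step of $\hat P$ with respect to the given neuron is $\hat E[-\lambda f]+O(q)$. Up to $O(q)$, the quantity $-\lambda f$ is the increment of $\hat q^{-1}\int_y^1\lambda$. The total relative entropy up to time $\min(T,L)$ is therefore at most $I/q+C\ell$. The entropy inequality gives

$$\hat P(T\le L)\,\ln\frac1{P(T\le L)}\le I/q+C\ell+\ln2,$$

and (b) follows. ∎

We now show that solutions of (3) are regular. Define $y_k$ by (12), starting from $y_0=0$ or from $-\infty$. Let $\omega_k=(s_{k-L+1},\dots,s_k)$ be the current *window*. Restart (12) and the recursion for $X$ from zero at time $k-L$, and call the results $\bar y(\omega_k)$ and $\bar X_k$. Put

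$$H_k(\omega)=\beta(1-\varepsilon)E'[\bar X_ks'_k],\qquad D_k=\max_\omega|H_k(\omega)-g\bar y(\omega)| .$$

Both $H_k$ and $\bar y$ are odd in $\omega$, and neither depends on the type.

Call a window *active* if it has at least $Q(0)L/2$ nonzero entries. Whatever the fields, a window is inactive with probability at most $e^{-cL}$, which is negligible. On an active window the effect of the restart is $O(e^{-cqL})$, so that

$$y_k=\bar y(\omega_k)+\text{small},\qquad\theta_k=H_k(\omega_k)+qu_k(\zeta)+\text{small},\qquad u_k=\beta w\,Wm_k .\tag{14}$$

In particular $|\theta_k-gy_k|\le D_k+O(q)$ on active windows. To apply Lemmas 2 and 3 over a polynomial time, we clip the field to this range. This changes probabilities by a negligible amount, and we do it without further mention.

**Lemma 4.** *Consider a forward or entire solution. Suppose that a sign $\nu$, known at time $t-5L$, satisfies $E(\nu\theta_k-\theta_*)^2\le v$ for $t-5L\le k<t$, where $v\ge q$. Then $D_t\le Cv$ and $E(\nu\nu'X_t-y_*^2)^2\le Cv$.*

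*Proof.* Write $E_k$ for expectation given the past of both copies. From (3),

$$\begin{aligned}\theta_{k+1}&=\beta E'[X_kM(\theta'_k)]+O(q),\\ E_k[X_{k+1}-X_k]&=qQ(\theta_k)Q(\theta'_k)(\tanh\theta_k\tanh\theta'_k-X_k).\end{aligned}\tag{15}$$

Put $d_k=\nu\theta_k-\theta_*$ and $Y_k=\nu\nu'X_k-y_*^2$. The second equation gives $EY_{k+1}^2\le(1-cq)EY_k^2+Cqv$. Hence $EY_k^2\le Cv$ for $t-4L\le k\le t$.

In this range we linearize (15). With $\bar d_k=Ed_k$ and $z_k=EY_k/(2y_*(1-y_*^2))$,

$$z_{k+1}=z_k+qQ_*^2\big(\bar d_k-z_k+O(v)\big),\qquad\bar d_{k+1}=\alpha_1z_k+\alpha_2\bar d_k+O(v).$$

Here $\alpha_1=2\beta m_*y_*(1-y_*^2)$ and $\alpha_2=\beta y_*^2M'(\theta_*)$ are positive, and $\alpha_1+\alpha_2=\Phi'(\theta_*)<1$. Choose $\kappa$ with $1/(1-\alpha_2)<\kappa<1/\alpha_1$. Then $n_k=|z_k|+\kappa qQ_*^2|\bar d_k|$ obeys $n_{k+1}\le(1-cq)n_k+Cqv$. So $|z_k|\le Cv$ from time $t-3L$ on. Since $\alpha_2<1$, also $|\bar d_k|\le Cv$ from time $t-2L$ on.

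Now fix an arbitrary window $\omega$. Let $\tilde X_k$ and $\tilde y_k$ be the two recursions driven by $\omega$ and started from zero at $t-L$, and put $Z_k=\nu'\tilde X_k-y_*\tilde y_k$. If $s$ is the next entry of $\omega$, then $Z_k$ has a step $O(qs^2)$ with conditional mean

$$qs^2\Big[-Q(\theta_*+d'_k)Z_k+s\big(M(\theta_*+d'_k)-m_*\big)-\big(Q(\theta_*+d'_k)-Q_*\big)y_*\tilde y_k\Big].$$

This gives first $E'Z_{k+1}^2\le(1-cqs^2)E'Z_k^2+Cqs^2v$, so that $E'Z_k^2\le Cv$. Using $|\bar d_k|\le Cv$, it then gives $|E'Z_{k+1}|\le(1-qs^2Q_*)|E'Z_k|+Cqs^2v$, so that $|E'Z_k|\le Cv$. Since $\beta m_*y_*=g$, we conclude that

$$H_t(\omega)=\beta E'\big[(y_*\tilde y_{t-1}+Z_{t-1})M(\theta_*+d'_{t-1})\big]+O(q)=g\bar y(\omega)+O(v).\qquad∎$$

Combining (14), Lemma 2(c) and Lemma 4, we obtain an estimate that propagates itself:

$$D_k\le q^{7/9}\ \text{ for } t-7L\le k<t\quad\Longrightarrow\quad D_t\le Cq .\tag{16}$$

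The next lemma starts the induction.

**Lemma 5.** *The forward solution satisfies $E(\xi\theta_k-\theta_*)^2\le Cq^{4/5}$ for $q^{-2}\le k\le q^{-5}$.*

*Proof.* Replace $s,\theta,X$ by $\xi s,\xi\theta,\xi\xi'X$, which preserves (15). Choose $\alpha_0^-\in(\theta_u,\theta_*)$ with $M(\alpha_0^-)\le m_{\rm in}$ and $\tanh^2\alpha_0^-\le x_{\rm in}$. Let $\alpha_0^+=\infty$, $\rho=q^{2/5}$ and
$$\alpha_{j+1}^\pm=\Phi(\alpha_j^\pm)\pm4\beta\rho .$$
Since $\Phi$ is increasing, (R) implies that the intervals $\mathcal I_j=[\alpha_j^-,\alpha_j^+]$ are nested. They lie within $O(\rho)$ of $\theta_*$ for $j\ge C\ell$.

Divide time into epochs $j=0,1,\dots$ of length $\lceil q^{-3/2}\rceil$. A *violation* is a time in epoch $j$ at which $\theta_k\notin\mathcal I_j$. There is none at $k=0$. We show by induction on $k\le q^{-5}$ that a first violation at $k$ has uniformly small probability.

Let $k$ be in epoch $j$, and put $i=\max(j-1,0)$. By (15) and the barrier estimate, there is only a small probability that neither copy has a violation before $k$ and yet

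$$X_{k-1}\notin[\tanh^2\alpha_i^--\rho,\ \tanh^2\alpha_i^++\rho].$$

For $j\ge1$ this uses the preceding epoch, and for $j=0$ the initial condition.

By Markov's inequality and the induction hypothesis, all histories without a violation before $k$, outside a set of small probability, have the following property. With probability at least $1-\rho$ over the primed copy, $X_{k-1}$ lies in the displayed interval and $\theta'_{k-1}\in\mathcal I_i$. The first equation of (15) then gives $\theta_k\in\mathcal I_{i+1}\subset\mathcal I_j$. ∎

Lemmas 4 and 5 and the implication (16) show that the forward solution has $D_t\le Cq$ for all $t\ge3q^{-2}$.

We can now compute the rate at which bits are reversed. Say that the neuron visits the well $\pm$ when $|\bar y(\omega_k)\mp y_*|\le\delta$. Let $\sigma_t$ be the sign of the last well visited up to time $t$, or $\xi$ if there is none. Put $\mu_t(\zeta)=E[\sigma_t\mid\zeta]$.

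**Lemma 6.** *Suppose that a forward or entire solution has $D_k=O(q)$ for $t-q^{-3}\le k\le t+L$. Then $m_k=m_*\mu_t+O(\sqrt q)$ for $|k-t|\le L$, and*

$$\mu_{t+L}-\mu_t=2\Gamma_t\big[\sinh(Aw\,W\mu_t)-\mu_t\cosh(Aw\,W\mu_t)+O(q^{1/4})\big].\tag{17}$$

*Here $\Gamma_t$ does not depend on the type, and $q^Ce^{-I/q}\le\Gamma_t\le q^{-C}e^{-I/q}$.*

*Proof.* Condition on the type $\zeta$. By Lemma 2, except with small probability, $y$ stays in one set $B_\nu$ during $[t-4L,t+L]$ and $\sigma_t=\nu$. Lemma 2(c) then gives the first assertion. It also follows that the event $\mathcal B=\{y_{t-3L}\in B_+\}$ has probability $(1+\mu_t)/2$ up to a small error, and that

$$u_k=u+O(\sqrt q)\quad\text{for }|k-t|\le L,\qquad u=\beta wm_*(W\mu_t)(\zeta).$$

We repeatedly use one consequence of Lemma 3(a). Within a polynomial time, it is negligible that a climb occurs and is preceded by an event of small probability, or followed by one of small conditional probability. To see this, sum over the starting time and condition at the two ends of the climb. All windows below may be assumed active.

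*Localization.* Let $F=\{\sigma_t=+,\ \sigma_{t+L}=-\}$. Let $\bar F$ be the part of $F$ on which a well is visited during $(t-L,t]$. The event $\bar F$ depends only on the spins in $(t-2L,t+L]$, and it forces a climb inside $(t-L,t+L]$.

By Lemma 2(a), a well is visited during $[t-q^{-3},t]$, except with negligible probability. On $F\setminus\bar F$ there are then both a climb and an interval of $L$ steps without visits. Either the climb lasts more than $L/3$ steps, or it is preceded or followed by $L/4$ consecutive steps without visits. Hence $F\setminus\bar F$ is negligible.

So is $\bar F\setminus\mathcal B$. On this event the start of the climb is preceded by a passage from outside $B_+$, at time $t-3L$, to the well $+$, and such a passage has small probability.

*The score.* By Azuma's inequality, the score of an interval of at most $2L$ steps exceeds $q^{1/4}$ in absolute value only with small conditional probability. Apply this before and after the climb, and apply Lemma 3(a) during it. On $\bar F$, outside a negligible set, the score of $(t-L,t+L]$ is then

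$$S=-A_0+O(q^{1/4}).\tag{18}$$

This holds for every regular neuron.

*Removing the fixed synapses.* Let $P^1$ be the law which agrees with the true law $P$ until time $t-3L$, is ideal until $t-L$, and uses the field $H_k(\omega_k)$ afterwards. It too is regular on active windows. We have
$$\ln\frac{p_{\theta+\Delta}(s)}{p_\theta(s)}=\Delta(s-M(\theta))+O(\Delta^2).$$
By (14), the likelihood ratio up to time $t+L$ therefore satisfies

$$\ln\frac{dP}{dP^1}=\sum_{k=t-3L}^{t-L-1}e_k\big(s_{k+1}-M(gy_k)\big)+uS+O(q^{3/2}L),$$

where $e_k=O(q)$ is the true field minus $gy_k$. Under either law the sum is a martingale with steps $O(q)$, up to an error $O(q^2L)$. It exceeds $q^{1/4}$ in absolute value only on an event of small probability, which precedes the climb. Using (18) under both laws, we find

$$P(F)=\big(1+O(q^{1/4})\big)\,e^{-A_0u}\,P^1(\bar F\cap\mathcal B)+\text{negligible}.\tag{19}$$

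*Removing the past.* Let $P^2$ follow the same rules as $P^1$ but start from $y_{t-3L}=y_*$. Define $\Gamma_t=P^2(\bar F)$, which does not depend on $\zeta$.

On $\mathcal B$, couple the two ideal stages monotonically. This is possible because $p_\theta$ increases stochastically with $\theta$, and $y+\hat qf(s,y)$ increases with both $s$ and $y$. While both copies are within $2r$ of $y_*$, their mean distance contracts by a factor $1-cq$ per step. By Lemma 2(b), the mean distance is small throughout $[t-2L,t-L]$.

The two windows $\omega_{t-L}$ therefore agree, except on an event of small probability that precedes the climb. When they agree, the spins can be kept identical afterwards. Hence

$$P^1(\bar F\cap\mathcal B)=P(\mathcal B)\,\Gamma_t+\text{negligible}.\tag{20}$$

*The size of $\Gamma_t$.* The upper bound is Lemma 3(a). For the lower bound, under $P^2$ the neuron stays in $B_+$ until time $t$ and visits the well $+$ during $(t-L,t]$, with probability at least $1/2$. By Lemmas 3(b) and 2(b), it then reaches the well $-$ and stays in $B_-$ until $t+L$ with probability at least $q^Ce^{-I/q}/2$.

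In particular, negligible terms are $O(q\Gamma_t)$. Equations (19) and (20) give

$$P(F)=\Gamma_t\Big[\frac{1+\mu_t}2\,e^{-A_0u}+O(q^{1/4})\Big].$$

Since $H_k$ and $\bar y$ are odd, the opposite transition obeys the same formula with the same $\Gamma_t$, and with $\mu_t$ and $u$ reversed in sign. Subtracting, and using $A_0u=Aw\,(W\mu_t)(\zeta)$, we obtain (17). ∎

**Proof of Theorem 2.** Part (i) follows from $D_t=O(q)$, Lemma 2(c) and Lemma 4, because $\operatorname{sgn}\theta_t=\nu$ except with probability $O(q)$.

For (ii), let $t_0=\lceil q^{-4}\rceil$ and $\tau_q(t_0)=t_0e^{-I/q}$. On successive blocks of $L$ steps put $\tau_q(t+L)=\tau_q(t)+2\Gamma_t$, and interpolate linearly. Lemma 6 gives the bounds on this clock. By Lemmas 5 and 6, $\mu_{t_0}=\xi+o(1)$. Equation (17) is an Euler scheme for (7), with vanishing steps and an error $O(q^{1/4})$ in the vector field. Gronwall's inequality and the first assertion of Lemma 6 complete the proof. ∎

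**Proof of Theorem 3.** By linear stability and (17), there is a Euclidean norm such that, in a fixed neighbourhood of $\mu^\infty$,

$$\|\mu_{t+L}-\mu^\infty\|\le(1-c\Gamma_t)\,\|\mu_t-\mu^\infty\|+C\Gamma_tq^{1/4}.\tag{21}$$

Consider the two conditions

$$\max_\zeta|m_t(\zeta)-m_*\mu^\infty(\zeta)|\le\rho,\qquad D_t\le q^{7/9}.\tag{22}$$

We may take $\rho$ so small that, when Lemma 6 applies, the first condition places $\mu_t$ in the neighbourhood where (21) holds. By Theorem 2 and (21), the forward solution satisfies both conditions strictly from some time $t_1$ on. Their left sides are continuous functions of the law of the histories, so they can also be evaluated on the empirical law of a finite network.

Suppose that, along a sequence of outcomes in the events of Lemma 1, (22) fails for the first time at some $t_N\in[t_1,T_N]$. By Lemma 1(a), $t_N\to\infty$. By compactness and Lemma 1(b), a subsequence of the shifted empirical laws converges to an entire solution. This solution satisfies (22) at all negative times, and at time zero at least one of the two bounds is attained or exceeded.

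But (16) gives $D_t\le Cq$ at all times for this solution, so Lemma 6 applies at all times. The $\Gamma_t$ are bounded below, and iterating (21) from $-\infty$ shows that $m_t$ is within $O(q^{1/4})$ of $m_*\mu^\infty$ at time zero. Both bounds are therefore strict there, which is a contradiction. ∎
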